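# STRONG APPROXIMATION OF FIXED POINTS OF NONEXPANSIVE MAPPINGS IN BANACH SPACES WITH THE FIXED POINT PROPERTY AND IN SEPARABLE $L_1$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one algorithm that converges strongly to a fixed point of every nonexpansive self-mapping that has one. It works on every closed convex subset of a Banach space with the fixed point property, and on every order interval of a separable $L_1$ space, including the whole space. No smoothness or strict convexity of the norm is assumed. Conversely, every nonreflexive space has an equivalent norm and a closed subspace on which no deterministic method based on approximate values of the mapping can do this. Together with a recently announced fixed point theorem for reflexive spaces, these results characterize reflexivity. In $c_0$ and $C[0,1]$, deterministic methods fail even with exact values. Applications include a two-vector iteration in $\ell_p$, $1\le p<\infty$, and zeros of Lipschitz accretive mappings.

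**Keywords.** Nonexpansive mapping; Strong convergence; Fixed point property; Reflexivity; Accretive mapping.

## 1. Introduction

Zeros of accretive mappings, solutions of monotone variational inequalities in Hilbert spaces, and steady states of many evolution equations are fixed points of nonexpansive mappings. Let $C$ be a nonempty closed convex subset of a real Banach space $E$. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. Given that its fixed point set $F(T)$ is nonempty, one wants to construct, from values of $T$, a sequence converging in norm to a solution of
$$Tu=u. \tag{1.1}$$

The averaged iteration has vanishing residuals in every Banach space [1]. It need not converge strongly, even in a Hilbert space [2], and neither need the Cesàro means of firmly nonexpansive iterates [3]. One remedy is the anchoring of Halpern [4]. The work of Reich [5] and of Shioji and Takahashi [6] gives the following.

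**Theorem 1.1** ([5, 6]). *Let $E$ be uniformly smooth, and let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. For $x_0\in C$, the sequence $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$ converges strongly to a fixed point of $T$.*

A second remedy is the shrinking projection method of Takahashi, Takeuchi and Kubota [7]. Its cuts $\{v:\|v-Tx\|\le\|v-x\|\}$ need not be convex outside Hilbert spaces. For this reason, Banach space versions usually treat the relatively nonexpansive mappings of [8], which are defined through the duality mapping $J$. Our starting point is a result of this kind.

**Theorem 1.2** (Ezea [9]). *Let $E$ be uniformly smooth and 2-uniformly convex, and let $J(C)$ be convex. Let $A:C\to E^*$ be monotone and Lipschitz, and let $T:C\to C$ be relatively weak nonexpansive. If some fixed point of $T$ solves the variational inequality for $A$ on $C$, then a shrinking projection algorithm converges strongly to such a point.*

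The application of Theorem 1.2 in [9] covers $L_p$ for $1<p\le2$. It leaves out the endpoint $p=1$, and for $p\neq2$ it concerns a different class of mappings from that in (1.1). For nonexpansive mappings themselves, Matsushita and Takahashi [10] gave a projection method in uniformly convex smooth spaces. Neumann [11] studied the computational strength of (1.1) in uniformly convex and uniformly smooth spaces. The strong convergence theorems we know of require smoothness of the norm, or an additional compactness or regularity condition on the mapping or its domain.

This paper asks in which Banach spaces (1.1) can be solved by a strongly convergent method at all. We prove the following.

1. One algorithm works on every closed convex subset of every space with the fixed point property. It also works on order intervals of separable $L_1$ spaces, and on the whole of any space with a boundedly complete 1-unconditional basis (Theorem 3.1). The $L_1$ case holds although $L_1$ fails the fixed point property even for weakly compact convex sets [12].
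2. Every nonreflexive space has an equivalent norm and a closed subspace on which no deterministic method using approximate values works, even for affine mappings (Theorem 3.3). Combined with the preprint [13], this characterizes reflexivity (Corollary 3.1). Nothing else in the paper depends on [13].
3. On a separable space isometric to its own $\ell_p$-sum or $c_0$-sum, such a method exists exactly when the distance to $F(T)$ is bounded by a fixed multiple of the radius of the orbit (Theorem 3.4).
4. In $c_0$, and in $C(\Omega)$ for an infinite compact metric space $\Omega$, no deterministic method converges even weakly for all mappings with a unique fixed point, even with exact values (Theorem 3.5).

The general algorithm is a search procedure, and we claim no rate for it. On $\ell_p$, $1\le p<\infty$, we also give a simple stationary iteration (Theorem 4.2). Our results concern nonexpansive mappings and do not contain Theorem 1.2.

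Several ideas are borrowed. The algorithm combines Gold's identification by enumeration [14] with the successive approximations familiar from selection theorems. The estimates use asymptotic centers [15] and invariant convex sets, as in Bruck [16]. Canonical centers in $L_1$ were used for isometry groups in [17]. The construction of operators from a basis that is not boundedly complete goes back to Fonf, Lin and Wojtaszczyk [18].

## 2. Preliminaries

All spaces are real, and $C$ is always nonempty, closed and convex. We write $d(x,M)$ for the distance from $x$ to a set $M$. For a nonexpansive $T:C\to C$, put
$$r_T(x)=\sup_{m\ge1}\|T^mx-x\|.$$
If $u\in F(T)$, then $\|T^mx-u\|\le\|x-u\|$ for all $m$. Hence
$$\|Tx-x\|\le r_T(x)\le 2\,d(x,F(T)). \tag{2.1}$$

**Definition 2.1.** A nonexpansive $T:C\to C$ with $F(T)\neq\emptyset$ satisfies the *orbit bound* with constant $\kappa>0$ if $d(x,F(T))\le\kappa\, r_T(x)$ for all $x\in C$.

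**Definition 2.2.** The set $C$ has the *hereditary fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $C$ has a fixed point. When this holds for $C=E$, the space has the *fixed point property*.

Examples are reflexive spaces with normal structure [19], which include all uniformly convex spaces, uniformly nonsquare spaces [20], and a renorming of $\ell_1$ [21].

**Definition 2.3.** A *method* on $C$ is a deterministic rule of the following kind. At step $n$, as a function of the answers $a_1,\dots,a_{n-1}$, it chooses an output $x_n\in C$, a query $q_n\in C$ and a tolerance $\varepsilon_n>0$.

A *run on $T$* is a sequence of answers $a_n\in C$ with $\|a_n-Tq_n\|\le\varepsilon_n$. The run is *exact* if $a_n=Tq_n$ for all $n$. The method *solves* $T$ if, in every run on $T$, the outputs converge in norm to a point of $F(T)$. It is *universal* on $C$ if it solves every nonexpansive $T:C\to C$ with $F(T)\ne\emptyset$.

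The rule need not be continuous or computable, and it may depend on $C$ and on the norm. An algorithm that makes finitely many evaluations per stage becomes a method if it repeats its latest output between stages.

An *interval* in $L_1(\mu)$ is a nonempty set $\{y\in L_1(\mu):a\le y\le b\text{ a.e.}\}$, where $a,b$ are measurable with values in $[-\infty,\infty]$. The whole space and its positive cone are intervals.

A basis is *1-unconditional* if changing the signs of coordinates preserves the norm. A basic sequence is *boundedly complete* if every series in it with bounded partial sums converges.

**Lemma 2.1** (Ishikawa [1]). *If $W:C\to C$ is nonexpansive and the sequence $y_{n+1}=\frac12(y_n+Wy_n)$ is bounded, then $\|y_n-Wy_n\|\to0$.*

**Lemma 2.2** (Khamsi and Turpin [22]). *Let $E$ have a 1-unconditional basis. Let $K\subset E$ be nonempty, bounded, convex and compact for coordinatewise convergence. Then every nonexpansive self-mapping of $K$ has a fixed point.*

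**Lemma 2.3** (Bruck [23]). *If $C$ is bounded and separable and has the hereditary fixed point property, then every commuting family of nonexpansive self-mappings of $C$ has a common fixed point.*

**Lemma 2.4** (Singer [24], Pełczyński [25]). *Every nonreflexive Banach space contains a basic sequence that is not boundedly complete.*

**Lemma 2.5.** *Let $T:C\to C$ be nonexpansive, and let $r_T(x)<\infty$. Put $\varphi(y)=L_m\|y-T^mx\|$, where $L$ is either $\limsup$ or a Banach limit. Then $\varphi$ is convex and 1-Lipschitz, and for $y\in C$,*
$$\varphi(Ty)\le\varphi(y),\qquad \varphi(x)\le r_T(x),\qquad \|y-x\|\le\varphi(y)+\varphi(x). \tag{2.2}$$

*Proof.* Shift invariance gives $\varphi(Ty)=L_m\|Ty-T^{m+1}x\|\le\varphi(y)$. The other assertions follow from the triangle inequality, since $L$ is monotone and sublinear. □

**Lemma 2.6.** *Let $R$ be a nonexpansive retraction of $C$ onto a closed convex subset $C'$. If $C$ has a universal method, then so does $C'$.*

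*Proof.* Given $T:C'\to C'$, apply the method to $TR$, whose fixed point set is $F(T)$. Replace each query $q_n$ by $Rq_n$ and each output $x_n$ by $Rx_n$. □

## 3. Main results

Fix $\kappa>0$ and a sequence of *seeds* $s_n\in C$. Fix also a sequence of pairs $(i_n,j_n)$ with $1\le i_n,j_n\le n$, in which every pair of positive integers occurs infinitely often. Stage $n$ of the algorithm is
$$
\begin{cases}
w_{3n-2}=s_n,\qquad w_{3n-1}=\tfrac12(w_{i_n}+w_{j_n}),\qquad \|w_{3n}-Tw_{i_n}\|\le 1/n,\\[3pt]
v_{j,0}=w_j,\qquad \|v_{j,m}-Tv_{j,m-1}\|\le n^{-2}\qquad(1\le j,m\le n),\\[3pt]
\rho_n(j)=\max_{m\le n}\|v_{j,m}-w_j\|-1/n,\\[3pt]
z_{n,k}=\text{the first }w_j,\ j\le n,\text{ with }\rho_n(j)\le2^{-k}\\
\hphantom{z_{n,k}={}}\text{and, if }k\ge2,\ \|w_j-z_{n,k-1}\|\le(\kappa+1)2^{1-k},\\[3pt]
x_n=\text{the last of }z_{n,1},\dots,z_{n,n}\text{ that is defined}.
\end{cases}\tag{3.1}
$$
Here $w_{3n}$ and $v_{j,m}$ are answers in $C$ to queries with the stated tolerances. The chain $z_{n,1},z_{n,2},\dots$ stops as soon as no $w_j$ qualifies. If it is empty, we put $x_n=s_1$.

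**Theorem 3.1.** *Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. Assume one of the following.*

(a) *$C$ has the hereditary fixed point property and $\kappa=2$. The seeds are arbitrary and may be constant.*

(b) *$C$ is an interval in a separable space $L_1(\mu)$, the seeds are dense in $C$, and $\kappa=2$.*

(c) *$C=E$ has a boundedly complete 1-unconditional basis, the seeds are dense in $E$, and $\kappa=2$.*

(d) *The seeds are dense in $C$, and $T$ satisfies the orbit bound with constant $\kappa$.*

*Then, in every run, the sequence $\{x_n\}$ defined by (3.1) converges strongly to a fixed point of $T$.*

*Proof.* Fix a run. Write $r=r_T$, which is finite by (2.1), and let $D$ be the closure of $\{w_j:j\ge1\}$.

The midpoint of any two points $w_i,w_j$ belongs to this sequence, so $D$ is convex. Each $Tw_i$ is a limit of points of the sequence, so $T(D)\subset D$. If the seeds are dense, then $D=C$.

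Steps 1 and 2 derive convergence from the assertion
$$F(T)\cap D\ne\emptyset\quad\text{and}\quad d(x,F(T)\cap D)\le\kappa\,r(x)\quad\text{for all }x\in D. \tag{3.2}$$
It holds by assumption in case (d). Steps 3–5 establish it in the other cases.

**Step 1.** *Construction of the limit.*

Let $z_1$ be the first $w_j$ with $r(w_j)\le\frac12$. Given $z_k$, let $z_{k+1}$ be the first $w_j$ such that
$$r(w_j)\le2^{-k-1},\qquad \|w_j-z_k\|\le(\kappa+1)2^{-k}.$$

The point $z_1$ exists by (2.1), because some $w_j$ lies within $\frac14$ of $F(T)\cap D$. Suppose that $z_k$ exists. By (3.2), some $u\in F(T)\cap D$ satisfies $\|u-z_k\|\le(\kappa+\frac12)2^{-k}$. By (2.1), every $w_j$ within $2^{-k-2}$ of $u$ meets both conditions. Thus $z_{k+1}$ exists.

The sequence $\{z_k\}$ is Cauchy, and its limit $u^*$ satisfies $\|u^*-z_k\|\le(\kappa+1)2^{1-k}$. Since $\|Tz_k-z_k\|\le2^{-k}$, we have $u^*\in F(T)$.

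**Step 2.** *The outputs converge to $u^*$.*

Nonexpansiveness gives $\|v_{j,m}-T^mw_j\|\le m/n^2\le1/n$ at stage $n$. Therefore
$$\max_{m\le n}\|T^mw_j-w_j\|-2/n\le\rho_n(j)\le r(w_j).$$
In particular, $\rho_n(j)\to r(w_j)$ for each $j$.

We claim that, for each $k$, $z_{n,k}=z_k$ for all large $n$. Assume this for $k-1$; there is nothing to assume when $k=1$. Let $j$ be the index selected in the definition of $z_k$. For large $n$, this index passes the tests in (3.1), because $\rho_n(j)\le r(w_j)$. Each of the finitely many indices $i<j$ either fails the distance test or has $r(w_i)>2^{-k}$. In the second case, $\rho_n(i)>2^{-k}$ for large $n$. The claim follows.

When $z_{n,k}=z_k$, summing the later links of the chain gives $\|x_n-z_k\|\le(\kappa+1)2^{1-k}$. Hence $\limsup_n\|x_n-u^*\|\le(\kappa+1)2^{2-k}$ for every $k$, and $x_n\to u^*$.

**Step 3.** *Proof of (3.2) in case (a).*

Fix $x\in D$, and take $\varphi$ from Lemma 2.5 with $L=\limsup$. By (2.2), the set
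$$K=\{y\in D:\varphi(y)\le r(x)\}$$
contains $x$, is $T$-invariant, and lies within distance $2r(x)$ of $x$. It is closed and convex, so it contains a fixed point.

**Step 4.** *Proof of (3.2) in case (b).*

Fix $x\in C$, and take $\varphi$ from Lemma 2.5 with $L$ a Banach limit. Put $\alpha=\inf_C\varphi$.

Let $y,z\in C$, and let $w$ be measurable with $y\wedge z\le w\le y\vee z$. The function $w'=y+z-w$ lies between the same bounds, so $w,w'\in C$. For every real $t$, convexity gives the pointwise inequality
$$|w-t|+|w'-t|\le|y-t|+|z-t|.$$
Substitute the values of $T^mx$ for $t$, integrate, and apply $L$. Since $\varphi(w')\ge\alpha$, we obtain
$$\varphi(w)-\alpha\le(\varphi(y)-\alpha)+(\varphi(z)-\alpha). \tag{3.3}$$

We first show that the infimum is attained. Choose $y_k\in C$ with $\varphi(y_k)\le\alpha+2^{-k}$. By (3.3),
$$\varphi(y_k\vee\dots\vee y_l)\le\alpha+2^{1-k}\qquad(l\ge k).$$
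These functions are uniformly bounded in norm, by (2.2). By monotone convergence, as $l\to\infty$ they converge in norm to some $\bar y_k\in C$ with $\varphi(\bar y_k)\le\alpha+2^{1-k}$. The sequence $\{\bar y_k\}$ is decreasing and norm bounded, so it also converges in norm, and its limit minimizes $\varphi$. Thus
$$M=\{y\in C:\varphi(y)=\alpha\}$$
is nonempty and closed. It is $T$-invariant by (2.2).

Now take $u\in F(T)$, and put $\delta=d(u,M)$. For $y,z\in M$, let $w$ be the pointwise median of $y$, $z$ and $u$. It lies between $y$ and $z$, so $w\in M$ by (3.3). Pointwise,
$$2|w-u|=|y-u|+|z-u|-|y-z|.$$
Integrating and using $\|w-u\|\ge\delta$, we get
$$\|y-z\|\le\|y-u\|+\|z-u\|-2\delta\qquad(y,z\in M).$$
Every sequence in $M$ minimizing the distance to $u$ is therefore Cauchy, and $M$ has exactly one point $v$ nearest to $u$.

Since $Tv\in M$ and $\|Tv-u\|\le\|v-u\|$, we have $Tv=v$. Finally, (2.2) gives
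$$\|v-x\|\le\varphi(v)+\varphi(x)\le2\varphi(x)\le 2r(x).$$

**Step 5.** *Proof of (3.2) in case (c).*

Define $K$ as in Step 3, with $D=E$. By Lemma 2.2, it suffices to show that $K$ is compact for coordinatewise convergence. Bounded completeness and a diagonal argument show that every bounded sequence has a subsequence converging coordinatewise to an element of $E$. So we only need to prove that $K$ is closed for this convergence.

Let $y_k\in K$ converge coordinatewise to $y\in E$. Choose a subsequence $\xi_i$ of $\{T^mx\}$ such that $\|y-\xi_i\|\to\varphi(y)$ and $\xi_i\to\xi\in E$ coordinatewise. Let $P_N$ be the basis projections. For $N<M$, the operator $P_N+I-P_M$ has norm at most one. Applying it to $y_k-\xi_i$ gives
$$\|y-\xi_i\|\le\|y_k-\xi_i\|+\|(P_M-P_N)(y-\xi_i)\|+\|P_N(y-y_k)\|+\|(I-P_M)(y-y_k)\|.$$
Let $i$, $M$, $k$ and $N$ tend to infinity, in this order. We obtain $\varphi(y)\le r(x)$, so $y\in K$. □

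**Remark 3.1.** The seeds cannot in general be constant in case (b). Alspach's isometry [12] acts on the interval $\{0\le y\le2\}\subset L_1[0,1]$. It fixes $0$, preserves integrals, and has no fixed point of integral $1$. Hence no scheme that starts at the constant function $1$ and uses only values of $T$ and convex combinations can converge, even weakly, to a fixed point. This includes the Mann and Halpern iterations.

The argument extends to countable commuting families $T_1,T_2,\dots$, with two changes in (3.1).

- At stage $n$, append to the sequence $\{w_j\}$ approximations, within $1/n$, of all the points $T_1w_{i_n},\dots,T_nw_{i_n}$.
- In $\rho_n(j)$, take the maximum of approximations, within $1/n$, of $\|Sw_j-w_j\|$. Here $S$ ranges over the compositions of at most $n$ mappings from $\{T_1,\dots,T_n\}$.

**Theorem 3.2.** *Let $T_1,T_2,\dots$ be commuting nonexpansive self-mappings of $C$ with a common fixed point. Under (a) or (b) of Theorem 3.1, the modified algorithm converges strongly to a common fixed point.*

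*Proof.* Let $\mathcal S$ be the semigroup generated by the $T_i$, and let $F$ be their common fixed point set. Put $r(x)=\sup_{S\in\mathcal S}\|Sx-x\|$. Then $\|T_ix-x\|\le r(x)\le2d(x,F)$, and $D$ is invariant under every $T_i$. Steps 1 and 2 apply with $F$ in place of $F(T)$.

Since $\mathcal S$ is commutative, it has an invariant mean. Let $\varphi(y)$ be the mean of $S\mapsto\|y-Sx\|$. Then (2.2) holds for every $T_i$. In Step 3, the set $K$ is bounded and separable, so Lemma 2.3 supplies a common fixed point in $K$. In Step 4, take $u\in F$; the nearest point $v$ is then fixed by every $T_i$. □

We turn to the limits of strong approximation.

**Theorem 3.3.** *Every nonreflexive Banach space $E$ has an equivalent norm and a closed subspace $X$ with the following property. No method on $X$ solves all affine nonexpansive mappings $X\to X$ that have exactly one fixed point.*

*Proof.* **Step 1.** *The subspace.*

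By Lemma 2.4, some series in a basic sequence has bounded partial sums and diverges. Group its terms into consecutive blocks, each with at least two indices, so that the block sums $g_j$ satisfy $\inf_j\|g_j\|>0$. This is possible because the series is not Cauchy and the basis projections are uniformly bounded. The sums $g_1+\dots+g_M$ are bounded.

In the span of the basis vectors of block $j$, choose a unit vector $t_j$ annihilated by a norming functional of $g_j$. The two coordinate projections of $\operatorname{span}\{t_j,g_j\}$ have norm at most $2$. Hence $t_1,g_1,t_2,g_2,\dots$ is a basic sequence whose norms are bounded above and away from zero.

Let $X$ be its closed span, and write
$$y=\sum_j\big(\alpha_j(y)t_j+\beta_j(y)g_j\big),\qquad Q_My=\sum_{j>M}\big(\alpha_j(y)t_j+\beta_j(y)g_j\big).$$
The functionals $\alpha_j$ and the operators $Q_M$ are uniformly bounded, and $\beta_j(y)\to0$ for each $y\in X$.

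**Step 2.** *The norm.*

Let $v_k^{N,M}$ be the sum of the terms with indices in $(N,M]$ of the formal series $t_k+2^{-k}\sum_{j\ge k}g_j$. For $1\le k\le M$ and $0\le N\le M$, define
$$S_{k,N,M}\,y=Q_My+\alpha_k(y)\,v_k^{N,M},\qquad Y_{k,M}=S_{k,0,M}.$$
These operators are uniformly bounded. For $l\le L$, the value $\alpha_l(S_{k,N,M}y)$ is $\alpha_l(y)$ if $l>M$ or $l=k>N$, and is $0$ otherwise. Consequently,
$$
Y_{l,L}S_{k,N,M}=
\begin{cases}
Y_{l,L}, & l>M,\\
Y_{k,\max(L,M)}, & l=k>N,\\
S_{k,\max(L,N),\max(L,M)}, & \text{otherwise}.
\end{cases}
$$
By induction, all finite products of the operators $Y_{k,M}$ are uniformly bounded.

Put $|y|=\sup_S\|Sy\|$, where $S$ ranges over the identity and these products. This is an equivalent norm on $X$, and every $Y_{k,M}$ has norm at most one for it. It extends to an equivalent norm on $E$ [26, Lemma II.8.1].

**Step 3.** *The mappings and their fixed points.*

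Define affine nonexpansive mappings
$$G_{k,M}\,y=Y_{k,M}\,y-2^{-k}\sum_{j=k}^Mg_j=Q_My+\alpha_k(y)t_k+2^{-k}(\alpha_k(y)-1)\sum_{j=k}^Mg_j .$$
There is a constant $\gamma$ such that $|G_{k,M}y|\le|y|+\gamma$ for all $k$, $M$ and $y$.

Let $\Lambda\subset\mathbb N$ contain $1$. Let $k(M)$ be the largest element of $\Lambda$ not exceeding $M$, and let $M^+$ be the least element of $\Lambda$ exceeding $M$, or $\infty$ if there is none. The mapping
$$T_\Lambda=\sum_{M\ge1}2^{-M}G_{k(M),M}$$
is affine and nonexpansive. If $\Lambda$ and $\Lambda'$ have the same elements below $K$, then
$$|T_\Lambda y-T_{\Lambda'}y|\le2^{2-K}(|y|+\gamma). \tag{3.4}$$

Comparing coordinates shows that $T_\Lambda y=y$ if and only if, for every $j$,
$$\alpha_j(y)=0\ \text{ unless } j=\max\Lambda,\qquad \beta_j(y)=2^{-k(j)}\big(\alpha_{k(j)}(y)-1\big)\big(1-2^{\,j-j^+}\big). \tag{3.5}$$

Suppose that $\Lambda$ is finite, with largest element $k$. Then $\beta_j(y)=2^{-k}(\alpha_k(y)-1)$ for all $j\ge k$. Since $\beta_j(y)\to0$, this forces $\alpha_k(y)=1$. So (3.5) has exactly one solution, which is finitely supported and has $\alpha_k=1$.

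Suppose that $\Lambda=\{k_1<k_2<\cdots\}$ is infinite. Then every $\alpha_j(y)$ vanishes, and
$$\beta_j(y)=-2^{-k_i}\big(1-2^{\,j-k_{i+1}}\big)\qquad(k_i\le j<k_{i+1}).$$
The sum of $\beta_j(y)g_j$ over any subinterval of $[k_i,k_{i+1})$ has norm at most a fixed multiple of $2^{-k_i}$. The series therefore converges, and again there is exactly one fixed point.

**Step 4.** *No method solves every $T_\Lambda$.*

Suppose that one does. We construct a run in phases, starting with $k_1=1$.

In phase $i$, put $\Lambda_i=\{k_1,\dots,k_i\}$ and answer with exact values of $T_{\Lambda_i}$. Assume inductively that the earlier answers are within tolerance for $T_{\Lambda_i}$. Continuing forever would give a run on $T_{\Lambda_i}$, and then $\alpha_{k_i}(x_n)\to1$. So we can end the phase at a new step $n_i$ with $\alpha_{k_i}(x_{n_i})\ge\frac12$.

By (3.4), we can choose $k_{i+1}>k_i$ so large that the answers of this phase are within tolerance for every $T_\Lambda$ with $\Lambda\cap[1,k_{i+1})=\Lambda_i$. This maintains the inductive assumption.

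The resulting sequence of answers is a run on $T_\Lambda$ for $\Lambda=\bigcup_i\Lambda_i$. The fixed point $u$ of this mapping has $\alpha_j(u)=0$ for all $j$. Thus $\alpha_{k_i}(x_{n_i}-u)\ge\frac12$ for every $i$. Since the $\alpha_j$ are uniformly bounded, $x_n\not\to u$, a contradiction. □

The preprint [13] states that every nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point. It is used only for (i)⇒(ii) below.

**Corollary 3.1.** *Granting the theorem of [13], the following are equivalent for a Banach space $E$.*

(i) *$E$ is reflexive.*

(ii) *For every equivalent norm, (3.1) with $\kappa=2$ is universal on every nonempty closed convex subset of $E$.*

(iii) *For every equivalent norm, every closed subspace of $E$ has a universal method.*

*Proof.* Theorem 3.1(a) and [13] give (i)⇒(ii). The implication (ii)⇒(iii) is immediate, and Theorem 3.3 gives (iii)⇒(i). □

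For a fixed norm, the orbit bound is the relevant condition. Its necessity comes from the next lemma.

**Lemma 3.1.** *For each $k\ge1$, let $C_k$ be a closed convex set containing $0$ in a Banach space $E_k$. Let $T_k:C_k\to C_k$ be nonexpansive, with*
$$F(T_k)\ne\emptyset,\qquad d(0,F(T_k))\ge1,\qquad r_{T_k}(0)\le2^{-k}.$$
*Let $X$ be the $\ell_p$-sum, $1\le p\le\infty$, or the $c_0$-sum of the spaces $E_k$. Then the set $C=\{x\in X:x(k)\in C_k\text{ for all }k\}$ has no universal method.*

*Proof.* For $0<\theta\le1$ and $0\le\lambda<1$, put
$$U_k^{\theta,\lambda}=(1-\theta)I+\theta(1-\lambda)T_k .$$
This is a nonexpansive self-mapping of $C_k$. For $\lambda=0$, its fixed point set is $F(T_k)$. For $\lambda>0$, it is a strict contraction whose fixed point satisfies $u=(1-\lambda)T_ku$. In the latter case, Lemma 2.5 with $x=0$ gives $\varphi(u)\le(1-\lambda)\varphi(u)+\lambda\varphi(0)$. Hence $\varphi(u)\le\varphi(0)$, and $\|u\|\le2^{1-k}$.

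Suppose that a universal method exists. Starting from $V_0=I$, we define mappings $V_l:C\to C$ that act coordinatewise. The mapping $V_{2k-1}$ is obtained by replacing coordinate $k$ of $V_{2k-2}$ with $U_k^{\theta_k,0}$. The mapping $V_{2k}$ is obtained by replacing that coordinate with $U_k^{\theta_k,\lambda_k}$, where $\lambda_k>0$.

Each query is answered with the exact value of the current mapping. At each replacement, we choose the new parameter so small that
$$\|V_lq_n-V_{l-1}q_n\|\le2^{-l}\varepsilon_n$$
for the finitely many queries already answered. Every answer thus stays within tolerance for all later mappings and for their coordinatewise limit.

The mapping $V_{2k-1}$ has fixed points, and their $k$th coordinates have norm at least one. By universality, we can keep this mapping until a new output satisfies $\|x_{n_k}(k)\|\ge\frac12$. We then pass to $V_{2k}$ and $V_{2k+1}$.

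Let $u_k$ be the fixed point of $U_k^{\theta_k,\lambda_k}$. Since $\|u_k\|\le2^{1-k}$, the point $u=(u_k)$ belongs to $C$. The limit $V=(U_k^{\theta_k,\lambda_k})_k$ is therefore a nonexpansive self-mapping of $C$, and $u$ is its only fixed point. Our answers form a run on $V$. But $\|x_{n_k}-u\|\ge\frac12-2^{1-k}$ for every $k$, a contradiction. □

**Theorem 3.4.** *Let $E$ be separable and linearly isometric to $\ell_p(E)$ for some $1\le p<\infty$, or to $c_0(E)$. Then $E$ has a universal method if and only if there is a constant $\kappa$ with which every nonexpansive $T:E\to E$ having a fixed point satisfies the orbit bound. In that case, (3.1) with dense seeds is universal.*

*Proof.* Sufficiency is Theorem 3.1(d). If there is no such constant, then for each $k$ there are $T$ with $F(T)\neq\emptyset$ and $x$ such that $\delta:=d(x,F(T))>2^kr_T(x)$. The mappings $T_ky=(T(x+\delta y)-x)/\delta$ satisfy the assumptions of Lemma 3.1 with $C_k=E$. □

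The theorem applies, for example, to the Bochner space $L_p([0,1];Y)$ for any separable $Y$ and $1\le p<\infty$.

The preceding impossibility results exploit small errors in the answers. In the following spaces, exact values do not help.

**Theorem 3.5.** *Let $E=c_0$, or let $E=C(\Omega)$ for an infinite compact metric space $\Omega$. For every method on $E$, there is a nonexpansive $T:E\to E$ with exactly one fixed point such that the outputs of the exact run do not converge weakly to it.*

*Proof.* Suppose that some method has no such mapping.

**Step 1.** *Encoding the zeros of a Lipschitz function.*

If $E=c_0$, put $S=c_0$ and let $\pi$ and $\iota$ be the identity. Otherwise, let $S$ be the space $c$ of convergent sequences. Choose distinct points $\omega_j\to\omega_\infty$ in $\Omega$, all different from $\omega_\infty$. Choose continuous functions $0\le f_j\le1$ with disjoint supports and $f_j(\omega_j)=1$. Define
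$$\pi f=(f(\omega_j))_j,\qquad \iota a=a_\infty+\sum_j(a_j-a_\infty)f_j,\qquad a_\infty=\lim_j a_j .$$
In both cases, $\pi:E\to S$ and $\iota:S\to E$ are linear contractions with $\pi\iota=I$.

Write an element of $S$ as three interlaced sequences $(\xi,\eta,\zeta)$; they have the same limit. For a 1-Lipschitz function $h:S\to[0,1]$, put
$$H_h(\xi,\eta,\zeta)=\big(\xi,\ (h(\xi),\eta_1,\eta_2,\dots),\ (-h(\xi),\zeta_1,\zeta_2,\dots)\big),\qquad T_h=\iota H_h\pi .$$
The mapping $T_h$ is nonexpansive. At a fixed point of $H_h$, the sequences $\eta$ and $\zeta$ are constant, with values $h(\xi)$ and $-h(\xi)$. Their limits agree, so
$$F(T_h)=\{\iota(\xi,0,0):\xi\in c_0,\ h(\xi)=0\}.$$

Let $\ell(x)$ be the first term of the $\xi$-component of $\pi x$. This is a bounded linear functional on $E$.

**Step 2.** *Consistent answers.*

Let $\xi^n$ be the $\xi$-component of $\pi q_n$. We shall choose decreasing nonempty closed sets $Z_n\subset c_0$ with $\xi^n\notin Z_n$. Starting from $h_0=0$, define
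$$\delta_n=\min\{1,h_1(\xi^1),\dots,h_{n-1}(\xi^{n-1})\},\qquad h_n=\max\{h_{n-1},\min\{\delta_n,d(\cdot,Z_n)\}\},$$
and answer $T_{h_n}q_n$.

By induction, $\delta_n>0$ and $h_n(\xi^n)>0$. The function $h=\sup_nh_n$ is 1-Lipschitz, has zero set $\bigcap_nZ_n$, and satisfies $h(\xi^n)=h_n(\xi^n)$. The answers thus form the exact run on $T_h$. By our supposition,
$$\bigcap_nZ_n=\{\xi\}\quad\Longrightarrow\quad \ell(x_n)\to\xi_1. \tag{3.6}$$

**Step 3.** *Choice of the sets.*

A ball will mean a closed ball of positive radius in $c_0$. Call a sequence of balls *separated* if the distances between its distinct members have a positive lower bound. The union of any subfamily is then closed. Every ball contains a separated sequence of balls with radii as small as we please.

Start with a ball $B_0\subset\{\xi_1\le0\}$ and a separated sequence $\mathcal D$ of balls in $\{\xi_1\ge1\}$. To begin phase $k$, choose a separated sequence $\mathcal B$ of balls in $B_{k-1}$, of radii at most $2^{-k}$. Remove the first member of $\mathcal D$ and call it $B'$. At each step $n$ of the phase, do the following.

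- Replace $B'$ by a ball inside it, of at most half the radius, that misses $\xi^n$.
- Delete the first member of each of $\mathcal B$ and $\mathcal D$, and any member containing $\xi^n$.
- Let $Z_n$ be the union of $B'$ and the remaining members of $\mathcal B$ and $\mathcal D$.

End the phase at its first step with $\ell(x_n)>\frac12$. Such a step exists. Otherwise, $\bigcap_nZ_n$ would be a single point with $\xi_1\ge1$, contradicting (3.6). At the end of the phase, discard $B'$ and let $B_k$ be one of the remaining members of $\mathcal B$.

Over all the phases, every member of the original sequence $\mathcal D$ is eventually discarded. Thus $\bigcap_nZ_n=\bigcap_kB_k$ is a single point with $\xi_1\le0$. Since $\ell(x_n)>\frac12$ infinitely often, this contradicts (3.6). □

## 4. Applications

We first settle the question for the Lebesgue spaces.

**Theorem 4.1.** *Let $E=L_p[0,1]$ or $E=\ell_p$.*

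(i) *If $1<p<\infty$, every nonempty closed convex subset of $E$ has a universal method.*

(ii) *If $p=1$, every interval has a universal method, and in particular $E$ has one. Some nonempty closed convex subset has none.*

(iii) *If $p=\infty$, the space $E$ has no universal method.*

*Proof.* The positive assertions follow from Theorem 3.1(a) and (b).

For the negative part of (ii), consider the closed convex sets
$$C_k=\{(t,y)\in\mathbb R\oplus_1\ell_1:\ 0\le t\le1,\ y\ge0,\ \|y\|_1=2^{-k-1}t\}$$
and the mappings $T_k(t,y)=(t,(0,y_1,y_2,\dots))$. The only fixed point of $T_k$ is $(0,0)$. The point $x=(1,2^{-k-1}e_1)$ is at distance greater than $1$ from it, and $r_{T_k}(x)=2^{-k}$. Translate $x$ to the origin and apply Lemma 3.1 with $p=1$. The resulting set lies in a space isometric to $\ell_1$, which embeds isometrically in $L_1[0,1]$.

For (iii), we use a variant of an example of Prus (see [27]). On $\ell_\infty$, put
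$$T_kx=\big(\min\{\limsup_jx_j+2^{-k},\,1\},\ x_1,\ x_2,\dots\big).$$
This mapping is nonexpansive, its only fixed point is $(1,1,\dots)$, and $r_{T_k}(0)=2^{-k}$. Since $\ell_\infty$ is isometric to its own $\ell_\infty$-sum, Lemma 3.1 applies. The space $L_\infty[0,1]$ contains an isometric copy of $\ell_\infty$ that is the range of a conditional expectation, so Lemma 2.6 finishes the proof. □

For mappings of the whole of $\ell_p$ with exact values, the search can be replaced by one additional vector, which records a growing envelope of the values of $T$. Lattice operations are taken coordinatewise.

**Theorem 4.2.** *Let $1\le p<\infty$, and let $T:\ell_p\to\ell_p$ be nonexpansive. For $x_0\in\ell_p$ and $m_0=|x_0|$, define*
$$
\begin{cases}
x_{n+1}=\frac12x_n+\frac12\big((Tx_n\wedge m_n)\vee(-m_n)\big),\\[2pt]
m_{n+1}=\frac12m_n+\frac12\big(m_n\vee|Tx_n|\big).
\end{cases}\tag{4.1}
$$
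*If $F(T)\ne\emptyset$, then $\{x_n\}$ converges strongly to a fixed point of $T$. Otherwise, $\|m_n\|\to\infty$.*

*Proof.* On $\mathbb R\times[0,\infty)$, define
$$\sigma(t,m)=\big((t\wedge m)\vee(-m),\ m\vee|t|\big).$$
On the closed sectors $|t|\le m$, $t\ge m$ and $t\le-m$, this map equals $(t,m)$, $(m,t)$ and $(-m,-t)$, respectively. Each is an isometry of $\ell_p^2$. Splitting a segment at the sector boundaries shows that $\sigma$ is nonexpansive.

Applying $\sigma$ coordinatewise, we get a nonexpansive self-mapping $W(x,m)=\sigma(Tx,m)$ of $\{(x,m)\in\ell_p\oplus_p\ell_p:m\ge0\}$. The scheme (4.1) is the iteration of $\frac12(I+W)$. By induction, $|x_n|\le m_n\le m_{n+1}$.

If $u\in F(T)$, then $(u,|u|)\in F(W)$, so $\{m_n\}$ is bounded. Since $\|m_n\|$ is nondecreasing, it remains to prove that boundedness implies convergence to a fixed point.

If $\{m_n\}$ is bounded, it increases in norm to some $m\in\ell_p$. All the $x_n$ then lie in the norm compact set $\{x:|x|\le m\}$. By Lemma 2.1, a cluster point $(u^*,m)$ of $(x_n,m_n)$ is fixed by $W$. The distance of the iterates to this point is nonincreasing, so the whole sequence converges to it. Finally, $m\vee|Tu^*|=m$ gives $|Tu^*|\le m$. The first component of the fixed point equation then reads $Tu^*=u^*$. □

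Our last application concerns zeros. A mapping $A:E\to E$ is *accretive* if $\|x-y\|\le\|x-y+\lambda(Ax-Ay)\|$ for all $x,y\in E$ and $\lambda>0$. In a Hilbert space, this is monotonicity.

**Theorem 4.3.** *Let $E$ have the fixed point property, or be a separable $L_1(\mu)$, or have a boundedly complete 1-unconditional basis. Let $A:E\to E$ be accretive and $k$-Lipschitz, with $k>0$ and $A^{-1}0\ne\emptyset$. Apply (3.1) to $T=(I+\frac1{2k}A)^{-1}$, with the seeds and constant prescribed in Theorem 3.1. Then each stage can be carried out with finitely many evaluations of $A$, and $\{x_n\}$ converges strongly to a zero of $A$.*

*Proof.* The point $Tx$ is the unique fixed point of the $\frac12$-contraction $y\mapsto x-\frac1{2k}Ay$. Its Picard iterates satisfy $\|y_m-Tx\|\le2^{1-m}\|y_1-y_0\|$, so any tolerance is met after finitely many evaluations. Accretivity makes $T$ nonexpansive, and $F(T)=A^{-1}0$. Theorem 3.1 applies. □
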